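# Asymptotic Properties of Minimum $S$-Divergence Estimators for Large Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed member of a discrete model, the limit law of the minimum $S$-divergence estimator depends on the tuning parameter $\alpha$ but not on $\lambda$ (Ghosh, 2015). We ask whether this law holds uniformly for large Poisson means $\theta$, and show that it does only for the density power divergences. We determine all limit laws when $\theta$ and the sample size $n$ grow at arbitrary relative rates. For very large counts the law depends only on $\alpha-\lambda(1-\alpha)$, and it can be non-normal with a logarithmic rate. The minimum Hellinger distance estimator is efficient if and only if $n/\sqrt\theta\to\infty$. The minimum chi-square estimator is efficient if and only if $n/\theta\to\infty$, and has a Cauchy component at the boundary. For $0<\alpha<1$ and $\lambda<0$ there is a sharp threshold for $n/\sqrt\theta$ below which the divergence has no minimizer.

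## 1 Introduction

Minimum divergence estimation is convenient for count data, because the relative frequencies can be compared with the model directly. The power divergences of Cressie and Read (1984) contain robust members that are fully efficient (Simpson, 1987; Lindsay, 1994). The density power divergences of Basu et al. (1998) give up some efficiency for robustness. Both classes belong to the two-parameter $S$-divergence family (Ghosh et al., 2017).

Ghosh (2015) derived the limiting normal law of the minimum $S$-divergence estimator (MSDE) in discrete models, and found it to be free of $\lambda$ at the model. That paper tabulates the resulting efficiency for Poisson means between 2 and 15 and uses the table to recommend tuning parameters. The theorem has since been extended to penalized divergences (Ghosh and Basu, 2017) and to larger families (Basak and Basu, 2021; Roy et al., 2026). In all of this work the true distribution is fixed.

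The tabulated efficiencies settle down as the mean $\theta$ grows, which suggests that they apply to counts of any size. We ask whether they do. A Poisson sample spreads over about $\sqrt\theta$ cells, so large counts produce small frequencies. Ghosh and Basu (2017) noticed in simulations that some MSDEs become less stable as $\theta$ increases.

The closest theory concerns sparse tables, where limit theorems for sums over cells are classical (Morris, 1975). Algeri and Khmaladze (2024) obtain a sandwich representation for estimators defined by centred estimating equations. They take independent Poisson frequencies on a compact window, an intensity bounded away from zero, and a sample size proportional to the number of cells. Our variance for $n$ of order $\sqrt\theta$ has their form. However, the MSDE equation is not centred, and our non-normal limits come from the tails that their assumptions exclude. Humphrey et al. (2009) argue approximately that chi-square fits are biased unless the number of cells is much smaller than $\sqrt n$, or a model-dependent factor vanishes. In our models this bias cancels by symmetry.

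We know of no earlier limit theorem for the MSDE with a growing mean. We treat all tuning parameters for which the estimator is defined and all relative rates of $n$ and $\theta$, in a class of models that also contains the binomial. Sections 2 and 3 introduce the divergence and the estimator. Section 4 contains the limit laws, the existence threshold and two examples. Section 5 discusses the tuning parameters, and Section 6 concludes.

## 2 The $S$-Divergence Family

For $0\le\alpha\le1$ and $\lambda\in\mathbb R$, put $A=1+\lambda(1-\alpha)$ and $B=\alpha-\lambda(1-\alpha)$, so that $A+B=1+\alpha$. The $S$-divergence between two probability mass functions is

$$
S_{(\alpha,\lambda)}(g,f)=\frac1A\sum_x f^{1+\alpha}-\frac{1+\alpha}{AB}\sum_x f^Bg^A+\frac1B\sum_x g^{1+\alpha},
$$

defined by continuity at $B=0$. The case $A=1$ gives the density power divergences. The pairs $(\alpha,\lambda)=(0,-1/2)$ and $(0,1)$ give the Hellinger distance and Pearson's chi-square.

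We assume $A>0$ throughout. For $A\le0$, a single empty cell makes the divergence between the data and the model infinite.

## 3 The Estimators under Large Counts

Let the model be a natural exponential family on the integers, indexed by its mean. Let $X_1,\dots,X_n$ be a sample from the member $f_\theta$, which has variance $\sigma^2$. Both the family and $\theta$ may depend on $n$. Let $N_x$ be the frequency of $x$, and put

$$
r_n(x)=N_x/n,\qquad z_x=(x-\theta)/\sigma,\qquad q_x=\sigma f_\theta(x).
$$

Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The letter $C$ denotes constants free of $n$ and $x$, and "whp" means with probability tending to one. With $\varphi$ the standard normal density, we assume the following.

- **(L1)** $f_\theta$ is log-concave on its support, which is an interval of integers.
- **(L2)** $\sigma\to\infty$, and $|\log\{q_x/\varphi(z_x)\}|\le C(1+|z_x|^3)/\sigma$ for all integers $x$ with $|z_x|\le\sigma^{1/4}$.
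- **(L3)** $\tau:=n/\sigma\to c\in[0,\infty]$.

Assumption (L3) always holds along a subsequence.

Write $\langle h\rangle=\sigma^{-1}\sum_xh_x$, with the sum taken over the support. The members of the model are $q_t/\sigma$, where

$$
q_{t,x}=q_xe^{tz_x-\kappa(t)},\qquad \kappa(t)=\log\langle qe^{tz}\rangle .
$$

The member indexed by $t$ has mean $\theta+\sigma\kappa'(t)$. Put

$$
\omega=(1+\tau)^{A-1},\qquad \beta=\frac{\tau^{A-1}}{\omega},\qquad Y_x=\frac{N_x^A}{\tau\omega},\qquad u_t=z-\kappa'(t).
$$

Up to a positive factor and an additive constant, $S_{(\alpha,\lambda)}(r_n,q_t/\sigma)$ equals

$$
H(t)=D(t)+\frac{\beta M(t)}{1+\alpha},\qquad D(t)=-\frac1B\langle Yq_t^B\rangle,\qquad M(t)=\langle q_t^{1+\alpha}\rangle .
$$

For $B=0$, read $D(t)=-\langle Y\log q_t\rangle$. The estimating equation is $\Psi(t)=0$, where

$$
\Psi(t)=-H'(t)=\langle Yq_t^Bu_t\rangle-\beta\langle q_t^{1+\alpha}u_t\rangle .
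$$

We also have

$$
D''(t)=\langle Yq_t^B\{\kappa''(t)-Bu_t^2\}\rangle. \tag{1}
$$

Among the means that solve the estimating equation, let $\hat\theta_n$ be the one closest to the sample mean. It is defined arbitrarily if there is no such mean. Theorem 2 shows when $\hat\theta_n$ is the global minimizer. We study the standardized error

$$
Z_n=(\hat\theta_n-\theta)/\sigma .
$$

## 4 Asymptotic Properties of the Estimators

Let $\Pi_\mu$ be Poisson with mean $\mu$, and put $a(\mu)=E\,\Pi_\mu^A$ and $v(\mu)=\operatorname{Var}\Pi_\mu^A$. For $0<c<\infty$ define the following functions of $z$:

$$
a_c=\frac{a(c\varphi)}{c(1+c)^{A-1}},\qquad v_c=\frac{v(c\varphi)}{c(1+c)^{2A-2}}.
$$

At the endpoints put $a_0=v_0=\varphi$, $a_\infty=\varphi^A$ and $v_\infty=A^2\varphi^{2A-1}$. Define

$$
J_c=\int a_c\varphi^B(1-Bz^2)\,dz=-\int z\,a_c'\varphi^B\,dz,\qquad V_c=\int v_c\varphi^{2B}z^2\,dz .
$$

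The quantity $J_c$ is used only when $B>-1$ or $c=\infty$, and $V_c$ only when $B>-1/2$ or $c=\infty$. Each is then finite and positive. Put $m_\gamma=\int\varphi^{1+\gamma}$. Gaussian integration gives

$$
J_\infty=\frac{Am_\alpha}{1+\alpha},\qquad \frac{V_\infty}{J_\infty^2}=\Sigma(\alpha),\qquad \frac{V_0}{J_0^2}=\Sigma(B),\qquad\text{where }\ \Sigma(\gamma)=\frac{(1+\gamma)^3}{(1+2\gamma)^{3/2}}.
$$

This $\Sigma$ is the variance found by Basu et al. (1998) for a normal mean.

Write $b=-B$ and $\ell=\sqrt{2\log n}$. For $b\ge1/2$ put

$$
e_n=\begin{cases}(2n\ell^3/3)^{1/2},&b=1/2,\\ n^b\ell^{1-b},&b>1/2,\end{cases}
\qquad \rho_n=\frac{e_n}{\omega\sqrt n},\qquad \nu_n=\frac{\ell\rho_n}{\sqrt n}.
$$

For $b<1/2$ put $\rho_n=0$.

Let $\xi$ be standard normal if $b=1/2$. If $b>1/2$, let $\xi$ be symmetric stable of index $1/b$, with

$$
\log Ee^{iy\xi}=-2\int_0^\infty\{1-\cos(yw^{-b})\}\,dw .
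$$

For $b>1$, let $\xi_+$ and $\xi_-$ be independent positive stable variables with $\log Ee^{iy\xi_\pm}=\int_0^\infty(e^{iyw^{-b}}-1)\,dw$. Finally, put

$$
j_n=J_c\ \ (b<1),\qquad j_n=J_\infty+\frac{2\ell^3}{3\omega}\ \ (b=1),\qquad j_n=J_\infty\ \ (b>1).
$$

We assume (L1)–(L3) from now on and begin with some lemmas.

**Lemma 1.** *Write $\Pi=\Pi_\mu$.*

1. *We have $\mu a'(\mu)=\operatorname{Cov}(\Pi^A,\Pi)=E[\Pi\{\Pi^A-(\Pi-1)^A\};\Pi\ge1]$.*
2. *As $\mu\to0$, each of $a$, $\mu a'$ and $v$ is asymptotic to $\mu$. As $\mu\to\infty$, we have $a=\mu^A\{1+O(\mu^{-1})\}$ and*
$$
\mu a'=A\mu^A\Big\{1+\frac{(A-1)^2}{2\mu}+O(\mu^{-2})\Big\},\qquad v=A^2\mu^{2A-1}\Big\{1+\frac{3(A-1)^2}{2\mu}+O(\mu^{-2})\Big\}.
$$
3. *For all $\mu>0$,*
$$
a\le C\mu(1+\mu)^{A-1},\qquad v\le C\mu(1+\mu)^{2A-2},\qquad E|\Pi^A-a|^3\le C\mu(1+\mu)^{3A-5/2}.
$$

**Proof:** Part 1 and the statements for bounded $\mu$ follow from the Poisson series. For large $\mu$, the event $|\Pi-\mu|>\mu/2$ makes an exponentially small contribution to every moment. Taylor expansion on its complement gives

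$$
E\,\Pi^p=\mu^p\Big\{1+\frac{p(p-1)}{2\mu}+\frac{p(p-1)(p-2)(3p-5)}{24\mu^2}+O(\mu^{-3})\Big\}.
$$

Apply this with $p=A$, $A+1$ and $2A$. For the third moment, use $|\Pi^A-\mu^A|\le C\mu^{A-1}|\Pi-\mu|$ on the same complement. $\square$

**Lemma 2.**

1. *We have $q_x\le1$ and $q_x\le C\exp\{-|z_x|\min(|z_x|,\sigma^{1/4})/3\}$.*
2. *On each fixed interval $[-T,T]$, the functions $\kappa(t)-t^2/2$ and $M(t)-m_\alpha$, and their first two derivatives, are uniformly $O(1/\sigma)$.*
3. *The expected number of observations outside $Q=\{x:q_x\ge1/n\}$ tends to zero.*
4. *If $|z_x|\le\sigma^{1/4}-1$, then $q_{t,x}\le Ce^{-|t-z_x|/2}$ for every $t$ in the parameter space.*

**Proof:** Part 1 follows from (L2) when $|z_x|\le\sigma^{1/4}$. Beyond that range, $\log q$ lies below the extensions of its chords from the centre to the two ends of the range.

Part 1, (L2) and the error bound for Riemann sums give

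$$
\langle q^pz^je^{tz}\rangle=\int\varphi^pz^je^{tz}\,dz+O(1/\sigma)
$$

for $p>0$ and $j=0,1,2$, locally uniformly in $t$. This proves part 2.

For part 3, fix $K>0$. The chord of $\log q$ over $K\le z\le K+1$ eventually has slope below $-K$. By concavity, $q_{x+1}\le e^{-K/\sigma}q_x$ for $z_x\ge K+1$, and similarly in the left tail. Summing two geometric series gives $n\langle q1_{q<1/n}\rangle\le3/K$, and $K$ is arbitrary.

For part 4, (L2) gives $q_y/q_x\ge C^{-1}e^{-z_x(z_y-z_x)}$ when $|z_y-z_x|\le1$. Hence

$$
\frac1{q_{t,x}}\ge\frac1{C\sigma}\sum_{|z_y-z_x|\le1}e^{(t-z_x)(z_y-z_x)}\ge C^{-1}e^{|t-z_x|/2}.\qquad\square
$$

The next lemma removes the bias of the estimating equation.

**Lemma 3.** *Let $F$ be continuously differentiable on $(0,\infty)$, and put $F^\sharp(q)=\sup_{q/2\le y\le2q}\{|F(y)|+y|F'(y)|\}$. Then, with $C$ free of $F$,*

$$
|\langle F(q)z\rangle|\le C\sigma^{-1}\langle F^\sharp(q)(1+|z|^5)\rangle .
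$$

**Proof:** Pair $x$ with $x^*=\lfloor2\theta\rfloor-x$, so that $|z_x+z_{x^*}|\le1/\sigma$. If both cells lie in the range of (L2), then $|\log(q_{x^*}/q_x)|\le C(1+|z_x|^3)/\sigma\le\log2$. Therefore

$$
|F(q_x)z_x+F(q_{x^*})z_{x^*}|\le C\sigma^{-1}F^\sharp(q_x)(1+z_x^4).
$$

Every other cell has $|z_x|\ge\sigma^{1/4}/2$, and so $|z_x|\le16|z_x|^5/\sigma$. $\square$

Let $P$ be the actual law of the frequencies. Under $P^*$, let them be independent Poisson variables with means $\mu_x=\tau q_x$. The next lemma combines the classical conditioning device (see Morris, 1975) with the argument of Le Cam's third lemma.

**Lemma 4.**

1. *For any functions $h_x$ of $N_x$,*
$$
E\sum|h_x|\le C\sum E^*|h_x|,\qquad E\Big\{\sum(h_x-E^*h_x)\Big\}^2\le C\sum\operatorname{Var}^*h_x.
$$
2. *Let $\Gamma_n$ be sets of cells whose $f_\theta$-probability tends to $p<1$, and put $W_n=n^{-1/2}\sum_{\Gamma_n}(N_x-\mu_x)$. Let $U_n$ be a random vector determined by the frequencies in $\Gamma_n$. If under $P^*$ the pair $(U_n,W_n)$ converges in law to an independent pair $(U,W)$, then $U_n\to U$ in law under $P$.*

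**Proof:** The law $P$ is $P^*$ conditioned on $\sum N_x=n$. Let $p_n$ be the probability of $\Gamma_n$. The likelihood ratio of $P$ to $P^*$ for the frequencies in $\Gamma_n$ is

$$
\frac{\Pr\{\Pi_{n(1-p_n)}=n-\sum_{\Gamma_n}N_x\}}{\Pr\{\Pi_n=n\}}=\frac{e^{-W_n^2/(2-2p)}}{\sqrt{1-p}}+o(1).
$$

The error is uniform, by the local limit theorem for the Poisson law. The ratio is bounded and has mean one, which gives part 2. For part 1, apply the bound separately to $\{z<0\}$ and $\{z\ge0\}$. $\square$

We record some consequences. Put $k_x=q_x^B(1+\mu_x)^{A-1}/\omega$. For non-random $h$, Lemma 1 gives

$$
E^*(Y_xq_x^B)\le Cq_xk_x,\qquad \operatorname{Var}^*\langle Yq^Bh\rangle\le Cn^{-1}\langle qk^2h^2\rangle. \tag{2}
$$

Since $q\le(1+\tau q)/(1+\tau)\le1$, and $\tau^{A-1}\le\omega$ when $A\ge1$, we have

$$
k\le q^{\min(\alpha,B)},\qquad\text{and}\qquad k\le C(q^\alpha+q^B/\omega)\ \text{ if }A\ge1. \tag{3}
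$$

On bounded ranges of $z$, we have $E^*Y\to a_c$ and $\tau\operatorname{Var}^*Y\to v_c$ uniformly. By (2) and Lemma 4, for fixed $L$,

$$
\langle Yh(z)1_{|z|\le L}\rangle\xrightarrow{\mathcal P}\int_{-L}^La_ch\,dz. \tag{4}
$$

A finite net shows that (4) is uniform over any bounded equicontinuous family of functions $h$. Also,

$$
\beta\le C\ \text{ if }\tau\ge1,\qquad \beta\le C/\tau\ \text{ if }\tau<1,\qquad\text{and so }\ \beta/\sigma\to0. \tag{5}
$$

In particular, $\beta(M-m_\alpha)$, $\beta M'$ and $\beta M''$ tend to zero locally uniformly.

Next we separate the extreme cells from the others. By the subsequence principle, we may assume that one of two cases holds.

- *Light case:* $\rho_n\le n^{-\epsilon}$ for some $\epsilon>0$. This includes $B>-1/2$. Put $s=1/n$.
- *Heavy case:* $\rho_n\ge n^{-o(1)}$. Put $s=1/\{(1+\tau)\log n\}$.

In both cases $s\to0$ and $\tau s\to0$. In the heavy case $(1+\tau)^b\le\omega\le n^{b-1/2+o(1)}$, so

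$$
1/s\le n^{1-1/(2b)+o(1)},\qquad \sigma\ge n^{1/(2b)-o(1)}. \tag{6}
$$

By Lemma 2(1), if $1/(4n)\le y\le1/2$, then on $\{q\ge y\}$

$$
|z|\le C\log n,\qquad\text{and in the heavy case}\quad z^2\le C\log(1/y). \tag{7}
$$

Fix a smooth function $\eta$ with values in $[0,1]$, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. Put $\eta_x=\eta(q_x/s)$ and

$$
R(t)=\langle(1-\eta)Yq_t^Bu_t\rangle,\qquad U(t)=\Psi(t)-R(t).
$$

In the light case $R\equiv0$ whp, by Lemma 2(3). In the heavy case,

$$
\sqrt nR(0)=\rho_n(R_+-R_-),\qquad R_\pm=\frac1{e_n}\sum_{\pm z_x>0}(1-\eta_x)q_x^{-b}|z_x|N_x^A .
$$

The following lemma adapts the usual characteristic function argument for stable limits (Feller, 1971).

**Lemma 5.** *In the heavy case, under both $P^*$ and $P$, we have $R_+-R_-\xrightarrow{\mathcal D}\xi$. If $b>1$, then $(R_+,R_-)\xrightarrow{\mathcal D}(\xi_+,\xi_-)$, and for each $\epsilon\in(0,1)$ the cells with $\big||z|/\ell-1\big|>\epsilon$ contribute $o_p(1)$ to $R_\pm$.*

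**Proof:** The set $\{q<s\}$ has probability tending to zero. By Lemma 4 it is enough to work under $P^*$.

Put $\zeta_x=(x-\lfloor2\theta\rfloor/2)/\sigma$, so that $\zeta_{x^*}=-\zeta_x$. By (6) and (L2),

$$
q_x=\varphi(\zeta_x)\{1+O(\ell^3/\sigma)\}\qquad\text{for }|\zeta_x|\le\ell+1.
$$

Since $\varphi(\ell)=1/(n\sqrt{2\pi})$, the cells with $|\zeta|>\ell$ lie outside $Q$ and are empty whp. We may therefore restrict the sums to $\Gamma=\{|\zeta|\le\ell,\ \varphi(\zeta)<2s\}$. This set has $O(\sigma\ell)$ cells, and their means tend to zero uniformly.

Replace the means $\mu_x$ on $\Gamma$ by $\tilde\mu_x=\tau\varphi(\zeta_x)$. This changes the law by $o(1)$ in total variation, because $\sum_\Gamma(\sqrt{\mu_x}-\sqrt{\tilde\mu_x})^2=O(\ell^7/\sigma)$.

Next replace the signed coefficient of $N_x^A$ by $d(\zeta_x)$, where

$$
d(z)=\{1-\eta(\varphi(z)/s)\}\,\varphi(z)^{-b}z/e_n .
$$

On $\Gamma$ we have $\tilde\mu\le\sqrt{\tau\varphi}$ and $\varphi^{1/2-b}\le Cn^{b-1/2}$. The expected absolute error is therefore at most

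$$
\frac{C\ell^3}{\sigma}\sum_\Gamma\frac{\tilde\mu_x\varphi(\zeta_x)^{-b}\ell}{e_n}\le\sigma^{-1/2}\ell^{O(1)}\to0.
$$

After these changes, $R_+-R_-$ is the sum over $\zeta_x>0$ of the independent symmetric variables $d(\zeta_x)(N_x^A-N_{x^*}^A)$. One such variable has characteristic function

$$
1-2\tilde\mu\{1-\cos(yd)\}+O\{\tilde\mu^2\min(1,d^2)\}.
$$

Let $h(d)$ be $1-\cos(yd)$ or $\min(1,d^2)$. The function $n\varphi\,h(d)$ and its Lipschitz constant are $\ell^{O(1)}$ on $[0,\ell]$. Hence

$$
\sum_{0<\zeta_x\le\ell}\tilde\mu_xh(d(\zeta_x))=n\int_0^\ell h(d(z))\varphi(z)\,dz+o(1). \tag{8}
$$

Suppose $b=1/2$. Then $\max|d|=O(\ell^{-1/2})$, and $\log(1/s)=o(\ell^2)$ by (6). Thus

$$
2n\int_0^\ell d^2\varphi\,dz=3\ell^{-3}\int_0^\ell(1-\eta)^2z^2\,dz\to1,
$$

and the characteristic function of the sum tends to $e^{-y^2/2}$.

Suppose $b>1/2$, and substitute $w=n\varphi(z)/\ell$ in (8). Then $d=(1-\eta)w^{-b}z/\ell$ and $n\varphi\,dz=-(\ell/z)\,dw$. For fixed $w$, we have $z/\ell\to1$, and $\eta=0$ eventually by (6). The new integrand is at most $C\min(1,w^{-2b})$, since $z\le\ell$ always and $z\ge\ell/2$ when $w\le1$. So (8) tends to $\int_0^\infty h(w^{-b})\,dw$, which gives the limit $\xi$.

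For $b>1$, treat the two independent tails separately. A single cell has characteristic function $1+\tilde\mu(e^{iyd}-1)+O\{\tilde\mu^2\min(1,|d|)\}$. Formula (8) now also holds for $h(d)=e^{iyd}-1$ and for $h(d)=\min(1,|d|)$. The same substitution applies, with the bound $C\min(1,w^{-b})$, and gives the limits $\xi_\pm$.

Finally, the cells with $|z|\le(1-\epsilon)\ell$ have expected contribution at most $n^{1-b+(b-1)(1-\epsilon)^2+o(1)}\to0$. Those with $|z|>(1+\epsilon)\ell$ are empty whp. $\square$

**Lemma 6.**

1. *If $B>-1/2$, then $\sqrt n\Psi(0)\xrightarrow{\mathcal D}N(0,V_c)$.*
2. *If $B\le-1/2$ and $\rho_n\to\rho<\infty$, then $c=\infty$ and $\sqrt n\Psi(0)\xrightarrow{\mathcal D}G+\rho\xi$. Here $G\sim N(0,V_\infty)$ is independent of $\xi$.*
3. *If $\rho_n\to\infty$, then $\sqrt nU(0)=o_p(\rho_n)$ and $\sqrt n\Psi(0)/\rho_n\xrightarrow{\mathcal D}\xi$.*

**Proof:** *The cells between the centre and the extremes.* For $b\ge1/2$ put

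$$
\Delta_n=\omega^{-2}\langle q^{1-2b}(1+z^2)1_{q\ge s/4}\rangle .
$$

By (7), $\Delta_n\le\rho_n^2(ns)^{1-2b}n^{o(1)}$. This is $O(n^{-\epsilon})$ in the light case. By (6), it is $o(\rho_n^2)$ in the heavy case with $b>1/2$. In the heavy case with $b=1/2$, (6) and (7) give $\Delta_n\le C\omega^{-2}\log^{3/2}(1/s)=o(\rho_n^2)$. By (3) and Lemma 2(1), it follows that

$$
\lim_{L\to\infty}\limsup_n\frac{\langle qk^2z^21_{|z|>L,\ q\ge s/4}\rangle}{1+\rho_n^2}=0. \tag{9}
$$

For $B>-1/2$, (9) follows directly from $qk^2\le q^{1+2\min(\alpha,B)}$.

*The mean.* We have $E^*U(0)=\langle F(q)z\rangle$, where

$$
F(q)=\{\eta(q/s)a(\tau q)-(\tau q)^A\}\,q^B/(\tau\omega).
$$

If $\tau q\ge1$, then $\eta=1$, and Lemma 1(2) gives $|F|+q|F'|\le Ck/\tau\le Ck\sqrt{q/\tau}$. If $\tau q<1$, then $q\le\sqrt{q/\tau}$ and

$$
|F|+q|F'|\le C(qk1_{q\ge s/2}+\beta q^{1+\alpha}).
$$

Together with (5), these bounds give

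$$
F^\sharp(q)\le C\sqrt{q/\tau}\,(1+k1_{q\ge s/4})+Cq/\tau .
$$

Lemma 3 now yields

$$
\sqrt n\,|E^*U(0)|\le C\sigma^{-1/2}\big\langle q^{1/2}(1+k1_{q\ge s/4})(1+|z|^5)\big\rangle+Cn^{-1/2}.
$$

For $B>-1/2$ the bracket is bounded. Otherwise it is at most $C+C\Delta_n^{1/2}\log^5n$, by (3), (7) and the Cauchy–Schwarz inequality. The bounds on $\Delta_n$, with (6) in the heavy case, give

$$
\sqrt nE^*U(0)=o(1+\rho_n). \tag{10}
$$

*The centre.* Fix $L$, and put

$$
U_L=\sqrt n\langle(Y-E^*Y)q^Bz1_{|z|\le L}\rangle,\qquad W_L=n^{-1/2}\sum_{|z_x|\le L}(N_x-\mu_x).
$$

Under $P^*$ these are sums of independent terms. By Lemma 1(3), the third absolute moments of the terms add up to $O\{\sqrt{(1+\tau)/n}\}\to0$. The variance of $U_L$ tends to $V_{c,L}=\int_{-L}^Lv_c\varphi^{2B}z^2\,dz$. The covariance of $U_L$ and $W_L$ is

$$
\langle\mu a'(\mu)q^Bz1_{|z|\le L}\rangle/(\tau\omega),
$$

which tends to the integral of an odd function, namely zero. By Lyapunov's theorem, $U_L$ and $W_L$ are asymptotically independent normal variables.

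In the heavy case, both are independent of $R_\pm$ under $P^*$. Apply Lemma 4(2) with $\Gamma_n=\{|z|\le L\}\cup\{q<s\}$, for which $W_n=W_L+o_p(1)$. Under $P$, we obtain $U_L\to N(0,V_{c,L})$ in law. In the heavy case this holds jointly with $R_+-R_-\to\xi$, and the two limits are independent.

By (2), (9), (10) and Lemma 4(1), the variable $\{\sqrt nU(0)-U_L\}/(1+\rho_n)$ tends to zero in mean square when $n\to\infty$ and then $L\to\infty$. For $b\ge1/2$, bounded $\rho_n$ forces $\omega\to\infty$ and hence $c=\infty$. All three statements follow. $\square$

**Lemma 7.** *Let $B\le0$.*

1. *If $b\le1$, or if $b>1$ and $\nu_n\to0$, then $D''(0)/j_n\xrightarrow{\mathcal P}1$.*
2. *If $b>1$, then in the heavy case $-U'(t)=J_\infty+o_p(1+\nu_n)$, uniformly on $|t|\le K/\ell$ for each fixed $K$.*

**Proof:** By (1), $D''(0)=\langle Yq^{-b}(1+bz^2)\rangle$.

*Case $b<1$.* Apply (4). For $L\ge1$, the cells with $|z|>L$ have expected contribution at most $C\langle q^{1-b}z^21_{|z|>L}\rangle$, which is negligible as $L\to\infty$.

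*Case $b=1$.* Whp the sum may be restricted to $Q$. The restricted sum has $P^*$-mean

$$
\omega^{-1}\langle(1+z^2)1_Q\rangle+\omega^{-1}\langle\{a(\mu)/\mu-1\}(1+z^2)1_Q\rangle .
$$

Here $A\ge2$, so $0\le a(\mu)/\mu-1\le C(\mu+\mu^{A-1})\le C\omega q$. The second term is therefore bounded, and it tends to $J_\infty$ if $c=\infty$. By (2) and (3), the $P^*$-variance is at most $C/n+C\omega^{-2}\langle(1+z^4)1_Q\rangle$.

If $\tau\le\sqrt n$, then (L1) and (L2) give $\langle(1+z^2)1_Q\rangle\sim2\ell^3/3$ and $\langle(1+z^4)1_Q\rangle=O(\ell^5)$. If $\tau>\sqrt n$, then by (7) the first term of the mean, the variance and $\ell^3/\omega$ all tend to zero. Note also that $\ell^3/\omega\to\infty$ when $c<\infty$. In every case the mean is asymptotic to $j_n$ and the variance is $o(j_n^2)$, so Lemma 4(1) gives the result.

*Case $b>1$.* Take $t=0$ in the light case and $|t|\le K/\ell$ in the heavy case. By (5),

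$$
-U'(t)=\langle\eta Yq_t^{-b}(\kappa''+bu_t^2)\rangle+o(1).
$$

By (7), $q_t^{-b}\le Cq^{-b}$ wherever $\eta>0$. So the supremum over $t$ of the contribution of $\{|z|>L\}$ has expectation at most

$$
C\langle q^{1+\alpha}z^21_{|z|>L}\rangle+C\omega^{-1}s^{1-b}\log^3n .
$$

The last term equals $\nu_n(ns)^{1-b}n^{o(1)}$. It is $o(1)$ in the light case, where $\nu_n\le\ell/\sqrt n$. It is $o(\nu_n)$ in the heavy case, by (6).

Apply (4) to $\{|z|\le L\}$. If $c=\infty$, the limit tends to $J_\infty$ as $L\to\infty$. If $c<\infty$, this part is $O_p(1)$ while $\nu_n\to\infty$. Hence $-U'(t)=J_\infty+o_p(1+\nu_n)$.

Finally, $R\equiv0$ whp in the light case. In the heavy case, $0\le-R'(0)\le C\nu_n(R_++R_-)$ whp, and this bound is $O_p(\nu_n)$ by Lemma 5. This gives part 1 when $\nu_n\to0$. $\square$

We now state the main theorem. Every sequence of models satisfying (L1) and (L2) has a subsequence covered by one of its four parts.

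**Theorem 1.** *Assume (L1)–(L3).*

1. *If $B>-1/2$, then*
$$\sqrt nZ_n\xrightarrow{\mathcal D}N(0,V_c/J_c^2).$$
*The variance is $\Sigma(\alpha)$ for $c=\infty$ and $\Sigma(B)$ for $c=0$.*

2. *If $B\le-1/2$ and $\rho_n\to\rho<\infty$, then*
$$\sqrt nZ_n\xrightarrow{\mathcal D}N(0,\Sigma(\alpha))+\rho\,\xi/J_\infty,$$
*where the two terms are independent.*

3. *Let $B\le-1/2$ and $\rho_n\to\infty$. If $B<-1$, assume also that $\nu_n\to0$. Then*
$$\frac{j_n\sqrt n}{\rho_n}\,Z_n\xrightarrow{\mathcal D}\xi .$$

4. *If $B<-1$ and $\nu_n\to\nu\in(0,\infty]$, then $\ell Z_n$ converges in law to the unique solution $y$ of*
$$\xi_+e^{-by}-\xi_-e^{by}=J_\infty y/\nu .$$
*For $\nu=\infty$ this solution is $(2b)^{-1}\log(\xi_+/\xi_-)$.*

**Proof of local uniqueness:** Suppose $B\le0$. All terms of (1) are nonnegative. Keep only those with $|z|\le1$ and apply (4). For every fixed $T$, whp

$$
D''(t)\ge h_0:=\tfrac12\int_{-1}^1a_c\,dz>0\qquad\text{on }[-T,T]. \tag{11}
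$$

Suppose $B>0$. Then $k\le1$, and $q_t^B\le Cq^Be^{BT|z|}$ for $|t|\le T$. By (2), (4) and Lemma 2, the functions $D$ and $D''$ converge locally uniformly in probability to $D_c$ and $D_c''$, where

$$
D_c(t)=-\frac1B\int a_c(z)\varphi(z-t)^B\,dz,\qquad D_c''(0)=J_c>0. \tag{12}
$$

In either case, (5) shows that there is $\delta>0$ such that whp $\Psi$ is strictly decreasing on $[-\delta,\delta]$.

It is therefore enough to find a root $\hat t=o_p(1)$ with the stated law. The sample mean is $\theta+o_p(\sigma)$, so whp this root defines $\hat\theta_n$. Then $Z_n=\kappa'(\hat t)=\hat t\{1+o_p(1)\}$.

**Proof of parts 1–3:** Put $\epsilon_n=(1+\rho_n)/(j_n\sqrt n)$. By Lemma 6, $\Psi(0)/j_n=O_p(\epsilon_n)$. We claim that for each fixed $K$,

$$
H''(t)=j_n\{1+o_p(1)\}\quad\text{uniformly on }|t|\le K\epsilon_n. \tag{13}
$$

For $B>0$, this follows from (12) and (5).

Let $B\le0$. In the light case $\epsilon_n=O(n^{-1/2})$. In the heavy case $\epsilon_n=o(1/\ell)$, because $\rho_n/(j_n\sqrt n)$ is

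- $n^{b-1+o(1)}$ if $b<1$,
- $O(\ell^{-3})$ if $b=1$,
- $O(\nu_n/\ell)$ if $b>1$.

By (7), $\epsilon_n\max_Q|z|\to0$ in both cases. Whp, each nonzero term of (1) is therefore $1+o(1)$ times its value at $t=0$, uniformly. These terms are positive, so Lemma 7(1) and (5) give (13).

By (13) and the intermediate value theorem, whp there is a root

$$
\hat t=\{1+o_p(1)\}\Psi(0)/j_n .
$$

Now apply Lemma 6. In part 2 we have $c=\infty$, $\nu_n\to0$ and $j_n\to J_\infty$.

**Proof of part 4:** Here $\rho_n\to\infty$, so the heavy case applies. Fix $y$. Lemmas 6(3) and 7(2) give

$$
\frac{\ell}{\nu_n}U(y/\ell)\xrightarrow{\mathcal P}-J_\infty y/\nu .
$$

On the occupied cells, whp the factor $e^{-byz/\ell}$ is bounded. By the last statement of Lemma 5,

$$
\frac{\ell}{\nu_n}R(y/\ell)=R_+e^{-by}-R_-e^{by}+o_p(1).
$$

Thus $\ell\Psi(y/\ell)/\nu_n$ converges in law to

$$
\Lambda(y)=\xi_+e^{-by}-\xi_-e^{by}-J_\infty y/\nu.
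$$

Each $\Lambda(y)$ has a continuous distribution, and $\Lambda$ decreases strictly from $+\infty$ to $-\infty$. Since $\Psi$ is whp decreasing on $[-\delta,\delta]$, it has whp a root $\hat t=O_p(1/\ell)$. Moreover,

$$
P(\ell\hat t\le y)=P\{\Psi(y/\ell)\le0\}+o(1)\to\Pr\{\Lambda(y)\le0\}.\qquad\square
$$

The next theorem decides whether this root minimizes the divergence.

**Theorem 2.** *Assume (L1)–(L3).*

1. *If $\alpha=0$ or $A\ge1$, then whp $\hat\theta_n$ is the unique global minimizer.*
2. *If $\alpha>0$ and $A<1$, the equation*
$$
\int a(c\varphi)\,\varphi^B\,dz=\frac{B}{1+\alpha}\,m_\alpha c^A \tag{14}
$$
*has a unique solution $c^*\in(0,\infty)$. If $c>c^*$, then whp $\hat\theta_n$ is the unique global minimizer.*
3. *If $\alpha>0$, $A<1$ and $c<c^*$, then in the Poisson model whp the divergence has no minimizer. Its infimum is approached as the fitted mean tends to infinity.*

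**Proof:** By Theorem 1, applied along subsequences, $\hat t=o_p(1)$.

*Case $B\le0$.* Here $A\ge1$, $\beta\le1$, and $D$ is convex on the whole parameter space. Also $D'(\hat t)=o_p(1)$ by (5). Choose $T$ with $h_0T^2>8$. By (11) and convexity, whp $D(t)>D(\hat t)+2$ for all $|t|\ge T$. The other term of $H$ is nonnegative, and it is at most $1+o_p(1)$ at $\hat t$. On $[-T,T]$, $H$ is whp strictly convex. So $\hat t$ is the unique global minimizer.

*Case $B>0$.* We have $E^*Y\le Cq^{\min(A,1)}$. Bound $q_t$ by Lemma 2(4) where that applies, and by $\sigma$ elsewhere. Lemmas 2(1) and 4(1) then give

$$
\lim_{T\to\infty}\limsup_nE\sup_{|t|\ge T}|D(t)|=0. \tag{15}
$$

The function $a_c$ is even and strictly decreasing on $(0,\infty)$. Therefore

$$
D_c'(t)=-\frac1B\int_0^\infty a_c'(z)\{\varphi(z-t)^B-\varphi(z+t)^B\}\,dz
$$

has the sign of $t$. By (12), (5) and local uniqueness, whp $\hat t$ is the unique minimizer of $H$ on any fixed interval $[-T,T]$.

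If $\alpha=0$, then $M\equiv1$. The conclusion follows from (15), because $D_c(0)<0$.

If $\alpha>0$, put $\beta_c=\lim\beta\in[0,\infty]$. Then

$$
H(\hat t)\xrightarrow{\mathcal P}\gamma_c:=\frac{\beta_cm_\alpha}{1+\alpha}+D_c(0).
$$

Since $H\ge D$, (15) shows that $\hat t$ is whp the unique global minimizer whenever $\gamma_c<0$.

For $A\ge1$, Jensen's inequality gives $a_c\ge\beta_c\varphi^A$. Hence $\beta_cm_\alpha\le B|D_c(0)|$, and $\gamma_c<0$ because $B<1+\alpha$. This completes part 1.

For $A<1$ and $0<c<\infty$,

$$
\gamma_c=\beta_c\Big\{\frac{m_\alpha}{1+\alpha}-\frac1B\int\frac{a(c\varphi)}{(c\varphi)^A}\,\varphi^{1+\alpha}\,dz\Big\}.
$$

Concavity gives $j^A-(j-1)^A>Aj^{A-1}$ for $j\ge1$, so $\mu a'>Aa$ by Lemma 1(1). Thus $a(\mu)/\mu^A$ increases strictly from 0 to 1. It follows that (14) has a unique solution $c^*$, with $\gamma_c<0$ for $c>c^*$ and $\gamma_c>0$ for $c<c^*$. The endpoints agree with this, since $\gamma_0=+\infty$ and $\gamma_\infty<0$. This proves part 2.

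For part 3, we show that whp $H>0$ everywhere. This holds whp on any fixed $[-T,T]$, since $\gamma_c>0$.

For a Poisson law with mean $\theta'$, the Chebyshev and Hölder inequalities give

$$
\sum f_{\theta'}^{1+\alpha}\ge C^{-1}(1+\theta')^{-\alpha/2}.
$$

Also $\beta\ge1$. Hence $\beta M$ is bounded below by a positive constant for $\theta'\le2\theta$. By (15), $H$ is whp positive on this whole range.

It remains to consider $\theta'>2\theta$. Since $n\le C\sqrt\theta$, Chebyshev's inequality shows that whp all observations are at most $3\theta/2$. Chernoff's bound then gives $f_{\theta'}(X_i)\le e^{-\theta'/32}$ for all such $\theta'$. The function $H$ has the sign of

$$
\frac B{1+\alpha}\sum f_{\theta'}^{1+\alpha}-\sum f_{\theta'}^Br_n^A\ \ge\ C^{-1}\theta'^{-\alpha/2}-C\sqrt{\theta'}\,e^{-B\theta'/32}\ >\ 0 .
$$

Finally, $H\to0$ as $\theta'\to\infty$, because $\max_xf_{\theta'}(x)\to0$. The infimum is zero and is not attained. $\square$

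In our notation, the fixed-parameter variance of $\sqrt nZ_n$ given by Ghosh (2015, Corollary 1) is

$$
\frac{\langle q^{1+2\alpha}z^2\rangle-\langle q^{1+\alpha}z\rangle^2}{\langle q^{1+\alpha}z^2\rangle^2},
$$

which tends to $\Sigma(\alpha)$. We therefore say that *the fixed-parameter law holds* along a sequence if $\sqrt nZ_n\xrightarrow{\mathcal D}N(0,\Sigma(\alpha))$.

**Corollary 1.**

1. *For $B\le-1/2$, the fixed-parameter law holds if and only if $\rho_n\to0$.*
2. *For $B>-1/2$, it holds if $c=\infty$. When $\alpha=0$ and $\lambda\ne0$, the limiting variance exceeds $\Sigma(0)=1$ for every $c<\infty$.*
3. *It holds along all sequences of Poisson means tending to infinity if and only if $A=1$.*

**Proof:** In Theorem 1(2), the limit is $N(0,\Sigma(\alpha))$ only when $\rho=0$. In parts 3 and 4 of that theorem, $\sqrt nZ_n$ is not tight. This proves the first statement.

For the second, $\Sigma(B)>1$ when $B\ne0$, which settles $c=0$. Let $0<c<\infty$ and $A\ne1$. Since $\Pi^A$ is not an affine function of $\Pi$, Lemma 1(1) gives $\mu a'<\sqrt{\mu v}$. Hence

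$$
J_c<\int\sqrt{\varphi v_c}\,\varphi^Bz^2\,dz\le\sqrt{V_c}.
$$

For the third, if $A=1$ then $B=\alpha$ and $a_c=v_c=\varphi$ for all $c$. For the converse, only the case $0<\alpha<1$, $A\ne1$, $B>-1/2$ remains. Let $c\to\infty$ and use Lemma 1(2) on $\{c\varphi\ge1\}$. The complementary region makes a relative contribution $O(c^{-1-\alpha+o(1)})$ to $J_c$ and $V_c$. Dominated convergence gives

$$
\frac{V_c}{J_c^2\,\Sigma(\alpha)}=1+\frac{\sqrt{2\pi}(A-1)^2}{2c}\Big\{3\Big(1+\frac1{2\alpha}\Big)^{3/2}-2\Big(1+\frac1\alpha\Big)^{3/2}\Big\}+o(1/c).
$$

The expression in braces is negative, because $\{(1+2\alpha)/(2+2\alpha)\}^{3/2}\le(3/4)^{3/2}<2/3$. So the variance differs from $\Sigma(\alpha)$ for large finite $c$. $\square$

**Example 1: Poisson Model**

The Poisson law is log-concave with $\sigma=\sqrt\theta$. With $y=z_x/\sigma$, Stirling's formula gives

$$
\log q_x=-\tfrac12\log\{2\pi(1+y)\}-\sigma^2\{(1+y)\log(1+y)-y\}+O(1/x).
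$$

So (L2) holds whenever $\theta\to\infty$. Stirling's formula likewise gives (L2) for any binomial model whose variance tends to infinity.

Table 1 summarizes the results. In translating $\rho_n\to0$ into a condition on $n$, we may replace $\log n$ by $\log\theta$. Both versions fail when $n\le\sqrt\theta$, both hold when $n$ exceeds a large power of $\theta$, and in between the logarithms are comparable.

**Table 1.** The MSDE of a large Poisson mean. The condition in the second column is necessary and sufficient in the last four rows. In the first row it is sufficient, and it is also necessary when $\alpha=0\ne\lambda$. The last two columns refer to $n/\sqrt\theta\to0$.

| Range | Fixed-parameter law holds for | Order of $Z_n$ | Limit law |
|---|---|---|---|
| $B>-\frac12$ | $n\gg\sqrt\theta$ | $n^{-1/2}$ | $N(0,\Sigma(B))$ |
| $B=-\frac12$ | $n\gg\sqrt\theta\,(\log\theta)^{3/(2+4\alpha)}$ | $n^{-1/2}(\log n)^{3/4}$ | normal |
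| $-1<B<-\frac12$ | $n^{1+2\alpha}\gg\theta^{\alpha-B}(\log\theta)^{1+B}$ | $(\sqrt{\log n}/n)^{1+B}$ | stable, index $-1/B$ |
| $B=-1$ | $n^{1+2\alpha}\gg\theta^{1+\alpha}$ | $(\log n)^{-3/2}$ | Cauchy |
| $B<-1$ | $n^{1+2\alpha}\gg\theta^{\alpha-B}(\log\theta)^{1+B}$ | $(\log n)^{-1/2}$ | multiple of $\log(\xi_+/\xi_-)$ |

The minimum Hellinger distance estimator has $B=1/2$. It is efficient exactly when $n/\sqrt\theta\to\infty$. When $n/\sqrt\theta\to0$, its efficiency is $(8/9)^{3/2}\approx83.8\%$.

The minimum chi-square estimator has $b=1$, $J_\infty=2$ and $\rho_n=\sqrt n/(1+\tau)$. Here $\xi=\pi\mathcal C$, with $\mathcal C$ standard Cauchy. If $\theta/n\to\rho^2<\infty$, then

$$
\sqrt{n/\theta}\,(\hat\theta_n-\theta)\xrightarrow{\mathcal D}N(0,1)+\frac{\pi\rho}2\,\mathcal C,
$$

with independent terms. If $\theta/n\to\infty$, then

$$
\Big\{\frac{2n}{\sqrt\theta}+\frac23(2\log n)^{3/2}\Big\}\frac{\hat\theta_n-\theta}{\sqrt\theta}\xrightarrow{\mathcal D}\pi\,\mathcal C .
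$$

By Theorem 2(1), these statements hold for the global minimizers.

**Example 2: Geometric Model**

The geometric law $p(1-p)^{x-1}$ satisfies (L1) but not (L2) as $p\to0$. Without the symmetry used in Lemma 3, even consistency can fail. Let $\alpha=0$, $-1<\lambda<0$ and $n^2p\to0$. We show that the global minimizer satisfies

$$
\hat p_n/p\xrightarrow{\mathcal P}1/(1+\lambda).
$$

Write $1-p=e^{-\epsilon}$ and $X_i=1+\lfloor E_i/\epsilon\rfloor$, with $E_i$ independent standard exponential variables. Whp the observations are distinct and every $E_i\ge2\epsilon$. On this event $\hat p_n=1-e^{-y\epsilon}$, where $y$ maximizes

$$
\frac1n\sum_i\Big\{\frac{1-e^{-y\epsilon}}{\epsilon}\,e^{-y\epsilon\lfloor E_i/\epsilon\rfloor}\Big\}^B,\qquad B=-\lambda\in(0,1).
$$

By the law of large numbers, this criterion converges to $y^B/(1+By)$, uniformly on compact subsets of $(0,\infty)$. Each summand is at most $(ye^{-yE_i/2})^B\le E_i^{-B}$, and the last bound is integrable. By dominated convergence, the supremum of the criterion over $y\notin[1/K,K]$ is negligible in probability as $K\to\infty$. The limit has its unique maximum at $y=1/(1-B)$, which proves the claim.

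In this regime the minimum Hellinger distance estimator returns twice the true success probability.

## 5 Consequences for the Choice of Tuning Parameters

Ghosh (2015) suggests $\alpha$ between 0.1 and 0.25, with $\lambda$ between $-0.5$ and $-0.3$. For large Poisson counts, our results add three points to this advice.

1. Efficiency depends on $B$ as well as on $\alpha$. Table 2 gives the two limiting efficiencies at the corners of the suggested region. A negative $\lambda$ has no first-order cost when $n\gg\sqrt\theta$, but a clear cost when $n\ll\sqrt\theta$.

2. The whole suggested region has $\alpha>0$ and $A<1$, so the existence threshold applies. Using $a(\mu)\le\mu$ in (14) gives
$$
c^*\ge\sqrt{2\pi}\,\Big\{\frac{B\sqrt{1+B}}{(1+\alpha)^{3/2}}\Big\}^{1/(1-A)}.
$$
The bound is about $0.56$ at $(\alpha,\lambda)=(0.25,-0.5)$. Below the threshold, global minimization fails on uncontaminated data, although the local root remains asymptotically normal. Any starting value within $o_p(\sigma)$ of $\theta$, such as the sample median, is whp closest to that same root.

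3. The density power divergences are the only members whose fixed-parameter standard errors remain valid however fast the mean grows.

**Table 2.** Limiting efficiency, in percent, relative to the sample mean.

| $\alpha$ | $\lambda$ | $B$ | $n/\sqrt\theta\to\infty$ | $n/\sqrt\theta\to0$ |
|---|---|---|---|---|
| 0.10 | −0.3 | 0.370 | 98.8 | 89.3 |
| 0.10 | −0.5 | 0.550 | 98.8 | 81.7 |
| 0.25 | −0.3 | 0.475 | 94.1 | 84.9 |
| 0.25 | −0.5 | 0.625 | 94.1 | 78.7 |

## 6 Conclusion

The parameter $\lambda$ drops out of the limit law of the MSDE when the sample is large enough compared with the spread of the model. At the other extreme, the law depends on the tuning parameters only through $B=\alpha-\lambda(1-\alpha)$. Theorem 1 gives all the limit laws between these extremes, and Theorem 2 shows when the local root is the global minimizer.

We have not decided whether a minimizer exists at $c=c^*$, and we give no rates of convergence to the limit laws. For skewed models such as the geometric, Example 2 covers only one regime. A full classification there would have to include the bias that Lemma 3 removes in our setting.
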